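\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\dB}{\mathbb{B}}
\newcommand{\dR}{\mathbb{R}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\dZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title[Large deviations for internal DLA]{Holes and branching tentacles: large deviations for internal DLA in the Hausdorff distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove a large deviation principle, in the Hausdorff distance, for the cluster and the holes of internal diffusion-limited aggregation driven by $n$ simple random walks from the origin of $\dZ^d$, $d\geq 2$. The speed is of order $n/\log n$ in the plane and $n^{2/d}$ in higher dimension. The rate function adds an explicit cost for each hole to the least action of a branching curve sweeping the tentacles. The Lagrangian is $\pi|\xi|^2$ in the plane, and it is defined by a subadditive limit when $d\geq 3$. As applications, we find the exact exponential rate in the shape theorem, a branched transport formula for planar tentacles, and a dichotomy between fractal tentacles and tentacles of finite length.
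\end{abstract}
\maketitle

\section{Introduction}

Let $(A_n)$ be the internal diffusion-limited aggregation process on $\dZ^d$. Independent simple random walks, called explorers, leave the origin one after another. We set $A_0=\emptyset$ and $A_n=A_{n-1}\cup\{X_n\}$, where $X_n$ is the first site outside $A_{n-1}$ visited by the $n$th explorer. The inner and outer radii of the cluster are
$$
I_n=\min\{|x| : x\notin A_n\}
\qquad\text{and}\qquad
O_n=\max\{|x| : x\in A_n\}.
$$
Denote by $r=r_n$ the radius of the Euclidean ball of volume $n$. The process goes back to Meakin and Deutch \cite{MD} and to Diaconis and Fulton \cite{DF}. The shape theorem of Lawler, Bramson and Griffeath \cite{LBG} states that $I_n/r$ and $O_n/r$ converge to $1$ almost surely. We ask how likely this theorem is to fail at time $n$, and what the cluster looks like when it does.

Dimension one is well understood. Write $A_{n+1}=\{L_n,\ldots,R_n\}$. Bercu and Touati \cite{BT} applied their self-normalized inequalities to the martingale $(n+1)(L_n+R_n)$, which is twice the sum of the occupied sites, and obtained
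\begin{equation}\label{BT}
\dP(|L_n+R_n|\geq nx)\leq 2\exp\Bigl(-\frac{nx^2}{2}\Bigr).
\end{equation}
Moreover, $R_n$ is distributed as the number of descents of a random permutation, whose large deviations are known precisely \cite{BMS}, \cite{BBR}.

For $d\geq 2$, the cluster can leave holes and grow thin tentacles. Jerison, Levine and Sheffield \cite{JLS1}, \cite{JLS2} considered the event that a site is occupied while only a small fraction of the ball of radius $m$ around it is. For a ball avoiding the origin, they bounded its probability by
\begin{equation}\label{JLS}
C\exp\Bigl(-\frac{cm^2}{\log m}\Bigr)\ \text{ if } d=2,
\qquad
C\exp(-cm^2)\ \text{ if } d\geq 3.
\end{equation}
Asselah and Gaudilli\`ere \cite{AG1} proved bounds of the same orders for holes, see also \cite{AG2}. These estimates were designed to control typical fluctuations, and their constants are not sharp. We shall show that in the plane, for every $x>0$,
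\begin{equation}\label{PLANAR}
\lim_{n\to\infty}\frac{\log n}{n}\log \dP\bigl(\max(r-I_n,O_n-r)\geq xr\bigr)=-2x^2.
\end{equation}
This is one consequence of a full large deviation principle for the cluster and its holes, valid for all $d\geq 2$. To our knowledge, no such principle was available in the Hausdorff distance.

The holes are handled by a product supermartingale. The main new idea concerns the tentacles. We label each site by minus the logarithm of the probability of reaching it, and we use this label as a time variable. The tentacles then become trajectories of a branching particle system, and their cost becomes its action.

The theorems are stated in Section 2, and three applications follow in Section 3. Appendix A gathers the probabilistic estimates, from which the theorems are deduced in Appendix B.

\section{Main results}

From now on $d\geq 2$. We write $\dB$ for the closed unit ball of $\dR^d$ and $B(s)=\dZ^d\cap s\dB$. The letters $c$ and $C$ denote positive constants which may change from line to line. For a finite set $W\subset\dZ^d$ and $x,y\in W$, let $p_W(x,y)$ be the probability that the walk started at $x$ visits $y$ before leaving $W$. Our first result concerns the least volume of a channel that can be crossed with a prescribed probability,
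$$
V(x,T)=\inf\bigl\{|W| : 0,x\in W,\ p_W(0,x)\geq e^{-T}\bigr\}.
$$

\begin{thm}\label{T-L}
For every $\xi\in\dR^d$, the ratio $V(x,T)/T$ has a finite limit $L(\xi)$ as $T\to\infty$ and $x/T\to\xi$. The function $L$ is even and convex, $L(0)=0$, and for all $\xi$, $x$ and $T>0$,
\begin{equation}\label{LB}
L(\xi)\geq\max(|\xi|,c|\xi|^d),
\qquad
V(x,T)\geq T L(x/T).
\end{equation}
If $d=2$, then $L(\xi)\sim\pi|\xi|^2$ as $|\xi|\to\infty$, and
\begin{equation}\label{V2}
V(x,T)\sim\frac{\pi|x|^2}{T}
\qquad\text{as}\quad \frac{|x|}{T}\to\infty \ \text{ and }\ \frac{T}{\log|x|}\to\infty.
\end{equation}
\end{thm}

The speed $v_n$, the time set $\mathbb T$, the Lagrangian $\ell$ and a constant $\kappa$ are defined in Table 1.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c||c|c|c|c|}
\hline
 & $v_n$ & $\mathbb T$ & $\ell(t,\xi)$ & $\kappa$\\
\hline
$d=2$ & $r^2/\log r$ & $[0,1]$ & $\pi|\xi|^2$ & $\pi/2$\\
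\hline
$d\geq3$ & $r^2$ & $[0,\infty)$ & $tL(\xi)$ & $\dP(\text{the walk never returns to }0)$\\
\hline
\end{tabular}\\[1ex]
Table 1. The two regimes
\end{center}

A \emph{branching curve} is a finite or countable sequence, possibly empty, of absolutely continuous curves $\gamma_i:[a_i,b_i]\to\dR^d$ with $[a_i,b_i]\subset\mathbb T$, such that for each $i$ one of the following holds.
\begin{itemize}
\item $\gamma_i(a_i)\in\dB$. This point is then called a root.
\item There is $j<i$ with $a_i\in[a_j,b_j]$ and $\gamma_i(a_i)=\gamma_j(a_i)$.
\end{itemize}
Its \emph{trace} is the closure of the union of $\dB$ and the ranges of the $\gamma_i$. Its \emph{action} is
$$
\sum_i\int_{a_i}^{b_i}\ell(t,\dot\gamma_i(t))\,dt.
$$
Let $\cK$ be the space of nonempty compact subsets of $\dR^d$ with the Hausdorff distance. For $K\in\cK$, let $\Lambda(K)$ be the infimum of the actions of the branching curves with trace $K$, where $\inf\emptyset=\infty$. For $H\in\cK$ with $\partial\dB\subset H\subset\dB$, let
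$$
\Theta(H)=\sum_{z\in H}\theta(|z|),
\qquad
\theta(s)=2\kappa\int_s^1(t^{1-d}-t)\,dt.
$$
We set $\Theta(H)=\infty$ for all other $H$. Our second and main result concerns the rescaled cluster and its holes,
$$
K_n=r^{-1}A_n,
\qquad
H_n=\partial\dB\cup r^{-1}\bigl(B(r)\setminus A_n\bigr).
$$

\begin{thm}\label{T-LDP}
For every $d\geq2$, the sequence $(K_n,H_n)$ satisfies a large deviation principle on $\cK\times\cK$ with speed $v_n$ and good rate function $\mathcal I(K,H)=\Lambda(K)+\Theta(H)$. That is, $\mathcal I$ has compact level sets and, for every closed set $F$ and every open set $G$,
\begin{align*}
\limsup_{n\to\infty}\frac1{v_n}\log\dP\bigl((K_n,H_n)\in F\bigr)&\leq-\inf_F\mathcal I,\\
\liminf_{n\to\infty}\frac1{v_n}\log\dP\bigl((K_n,H_n)\in G\bigr)&\geq-\inf_G\mathcal I.
\end{align*}
\end{thm}

\begin{rem}
The variable $t$ is not the time of the aggregation process. In the plane it is a logarithmic scale: the tentacles built in the proof have width $r^{1-t+o(1)}$ at the point $r\gamma_i(t)$. The planar rate function is rotation invariant, with
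$$
\theta(s)=\frac{\pi}{2}\bigl(s^2-1-2\log s\bigr).
$$
For $d\geq3$, we do not have a closed form for $L$.
\end{rem}

\begin{rem}
Every point $\gamma_i(t)$ of a branching curve is joined to $\dB$ by its ancestral line. This is a single curve on $[0,t]$, whose action is at most the total action. A single curve $\gamma$ of action at most $M$ satisfies
\begin{equation}\label{HOLDER}
\int_a^b|\dot\gamma|\leq CM^{1/d}(b-a)^{\alpha_d},
\qquad
\int|\dot\gamma|\leq C\sqrt M,
\end{equation}
with $\alpha_2=1/2$ and $\alpha_d=1-2/d$ for $d\geq3$. The first bound follows from H\"older's inequality and \eqref{LB}. For the second one when $d\geq3$, cut the integral at time $\sqrt M$ and use $L(\xi)\geq|\xi|$ after that time.
\end{rem}

\begin{proof}
Both theorems are established in Appendix B.
\end{proof}

\section{Applications}

\subsection{Inner and outer radii}

We begin with the counterpart of \eqref{BT} in higher dimension. Let $c_d$ be the infimum of the actions of single curves whose endpoints are at distance one. We have $0<c_d<\infty$ by \eqref{HOLDER}, and $c_2=\pi$ by the Cauchy--Schwarz inequality.

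\begin{cor}
For $0<x<1$ and $y>0$,
\begin{align*}
\log\dP\bigl(I_n\leq(1-x)r\bigr)&\sim-\theta(1-x)\,v_n,\\
\log\dP\bigl(O_n\geq(1+y)r\bigr)&\sim-c_dy^2\,v_n,\\
\log\dP\bigl(I_n\leq(1-x)r,\ O_n\geq(1+y)r\bigr)&\sim-\bigl(\theta(1-x)+c_dy^2\bigr)v_n.
\end{align*}
\end{cor}

\begin{rem}
In the plane, $\theta(1-x)=\pi(x^2+x^3/3+x^4/4+\cdots)>\pi x^2$. A tentacle is therefore more likely than a hole at the same distance from the circle. Since $v_n\sim 2n/(\pi\log n)$, we obtain \eqref{PLANAR}.
\end{rem}

\begin{proof}
The infimum of $\Theta$ over the sets $H$ which meet $(1-x)\dB$ is $\theta(1-x)$. It is the same if $H$ has to meet the interior of this ball. Next, replacing $\gamma(t)$ by $y\gamma(t)$ when $d=2$, or by $y\gamma(t/y)$ when $d\geq3$, multiplies the action by $y^2$. Looking at ancestral lines, we get $\Lambda(K)\geq c_dy^2$ whenever $K$ has a point of norm at least $1+y$. Conversely, a curve with displacement $y'e$, where $|e|=1$ and $y'>y$, ends outside $(1+y)\dB$ if it is started at $e$. Hence the two bounds of Theorem \ref{T-LDP} agree for each of the three events.
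\end{proof}

\subsection{Branched transport in the plane}

Let $d=2$. Consider a finite rooted forest $\cT$ whose vertices are placed in the plane, with all roots in $\dB$. Put $l(v)=0$ at the leaves and
$$
l(v)^2=\sum_{w\text{ child of }v}\bigl(|w-v|+l(w)\bigr)^2,
\qquad
l(\cT)^2=\sum_{v\text{ root}}l(v)^2.
$$
Thus lengths add in series, and their squares add in parallel.

\begin{cor}
Let $U_1,\ldots,U_k$ be nonempty open subsets of $\dR^2$. Then
$$
\lim_{n\to\infty}\frac{\log n}{n}\log\dP\bigl(A_n\text{ meets each of }rU_1,\ldots,rU_k\bigr)=-2\inf_{\cT} l(\cT)^2,
$$
where the infimum is over the forests having a vertex in each $U_j$.
\end{cor}

\begin{rem}
By induction and the Cauchy--Schwarz inequality,
$$
l(\cT)=\max_\mu\sum_{\text{edges }e}|e|\sqrt{\mu(e)},
$$
where $\mu$ runs over the unit flows from the roots to the leaves. The sum is Gilbert's branched transport cost with exponent $1/2$, see \cite{Gil}, \cite{BCM}.

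Branching can be strictly better than the alternatives. Take the two targets $(1+a,\pm b)$ with $0<b<(\sqrt2-1)a$. Two separate tentacles give $l\geq\sqrt2\,a$, and one unbranched tentacle gives $l\geq a+2b$. The tree with root $(1,0)$ and a right-angled fork at $(1+a-b,0)$ gives $l=a+b$.
\end{rem}

\begin{proof}
Give the vertices of $\cT$ times in $[0,1]$ which are nondecreasing along the edges, and run through each edge at constant speed. The action is $\pi\sum_e|e|^2/t_e$, where $t_e$ is the duration of $e$. Since
$$
\inf_{0<s<t}\Bigl(\frac{a^2}{s}+\frac{b^2}{t-s}\Bigr)=\frac{(a+b)^2}{t},
$$
induction from the leaves shows that its infimum over the times is $\pi l(\cT)^2$. The compact sets meeting every $U_j$ form an open subset of $\cK$, which gives the lower bound.

Now take a branching curve whose trace meets every $\overline{U_j}$. On its curves, mark one point within $\eps$ of each $U_j$. Keep the ancestral lines of these points, mark the starting points of the finitely many curves involved, and replace the arcs between marked points by chords. The resulting forest $\cT$ is such that $\pi l(\cT)^2$ is at most the action. Adding $k$ edges of length at most $2\eps$ produces a vertex in each $U_j$ and increases $l(\cT)$ by at most $2k\eps$. This gives the upper bound.
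\end{proof}

\subsection{Fractal tentacles}

The shapes of finite cost are of a different nature in the two regimes.

\begin{cor}
If $d=2$, every compact set of upper box dimension less than $2$ is contained in a set $K$ with $\Lambda(K)<\infty$. If $d\geq3$ and $\Lambda(K)<\infty$, then $K\setminus(1+y)\dB$ has finite one-dimensional Hausdorff measure for every $y>0$.
\end{cor}

\begin{proof}
Let $d=2$. Choose $2^{-k}$-nets $F_k$ of the given set with $|F_k|\leq C2^{\alpha k}$ and $\alpha<2$. Cut $[0,1]$ into consecutive intervals whose lengths $t_k$, $k\geq0$, are proportional to $2^{-(2-\alpha)k/2}$. During the initial interval, join the origin to $F_0$. During the $k$th one, reach each point of $F_k$ from a nearest point of $F_{k-1}$. The action is at most $C\sum_k2^{(\alpha-2)k}/t_k<\infty$.

Let $d\geq3$, and take a branching curve with trace $K$ and finite action $M$. By \eqref{HOLDER}, its curves can be outside $(1+y/2)\dB$ only after some time $t_0>0$. Their total length outside this ball is thus at most $M/t_0$. A ball of radius $\eps<y/2$ centered in $K\setminus(1+y)\dB$ contains a piece of ancestral line of length at least $\eps/2$. So there are at most $2M/(t_0\eps)$ disjoint such balls, and the claim follows.
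\end{proof}

\section*{Appendix A \\ Four keystone lemmas}
\renewcommand{\thesection}{\Alph{section}}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{lem}{0}

Let $G_W$ be the Green function of the walk killed on leaving $W$, extended by zero outside $W$. It is symmetric and, for $x,y\in W$,
\begin{equation}\label{GW}
p_W(x,y)=\frac{G_W(x,y)}{G_W(y,y)},
\qquad
1\leq G_W(y,y)\leq 2d|W|.
\end{equation}
The last bound holds because the effective resistance from $y$ to the complement of $W$ is at most $|W|$.

We also use the classical estimates in a ball, see \cite[Sections 1.4--1.6]{Law}. Put $\kappa_n=\kappa v_n/r^2$, fix $\delta>0$, and write $G=G_{B(sr)}$. Uniformly in $\delta\leq s\leq2$ and $|z|\leq(s-\delta)r$,
\begin{equation}\label{G1}
\kappa_nG(z,z)\to1,
\qquad
\kappa_n\max_{|x-z|\geq\delta r}G(x,z)\to0,
\end{equation}
\begin{equation}\label{G2}
\sum_xG(x,z)=s^2r^2-|z|^2+O(r),
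\qquad
\kappa_n^2\sum_xG(x,z)^2=o(v_n).
\end{equation}
If in addition $|z|\geq\delta r$, then
\begin{equation}\label{G3}
nG(0,z)=2r^2\int_{|z|/r}^st^{1-d}\,dt+o(r^2).
\end{equation}

The first lemma is a rough crossing estimate. It is proved by a shell argument of the kind used for \eqref{JLS}.

\begin{lem}\label{L-SHELL}
Let $s\geq0$, $N\geq h\geq1$ and $|W|\leq N$. The probability that the walk from the origin stays in $B(s)\cup W$ until it leaves $B(s+h)$ is at most
$$
2\exp\bigl(-c(h^d/N)^{1/(d-1)}\bigr).
$$
\end{lem}

\begin{proof}
Let $w=(MN/h)^{1/(d-1)}$, where $M$ is a large constant. It is enough to prove the bound $2\cdot2^{-h/16w}$, so we may assume that $h\geq4w$. The set $B(s+h)\setminus B(s)$ contains at least $h/8w$ disjoint concentric shells of width $4w$. At least $h/16w$ of them contain no more than $16wN/h=16w^d/M$ sites of $W$.

When the walk first passes the middle sphere of such a shell, run it for $\lfloor w^2/4\rfloor$ steps. By Doob's inequality, it moves a distance $w$ during that time with probability at most $1/4$. By the local limit theorem, it ends at a site of $W$ in the shell with probability at most $C/M\leq1/4$. So, with probability at least $1/2$, it visits a site outside $W$ before leaving the shell. The strong Markov property concludes the proof.
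\end{proof}

The second lemma gives the sharp planar constant. It is a lattice analogue of the Ahlfors--Carleman estimate for harmonic measure \cite{GM}, and the proof uses Agmon's exponential weights \cite{Ag}.

\begin{lem}\label{L-PI}
Let $d=2$, let $e\in\dZ^2$ have coprime coordinates, and let $0<\eps<1$. There is a constant $M$ such that, whenever $0,x\in W$ and $J=x\cdot e>0$,
$$
p_W(0,x)\leq M|W|\exp\Bigl(-\frac{(1-\eps)\pi J^2}{|e|^2(|W|+MJ)}\Bigr).
$$
\end{lem}

\begin{proof}
By symmetry, assume that $e=(e_1,e_2)$ with $e_1,e_2\geq0$. For $f$ supported in $W$, let $\cE(f)$ be the sum of $(f(y)-f(y'))^2$ over the edges of $\dZ^2$. The triangle and Cauchy--Schwarz inequalities give, for every $v\in\dZ^2$,
\begin{equation}\label{SHIFT}
\|f(\cdot+v)-f\|_2^2\leq|v|^2\cE(f).
\end{equation}
The line $\{y\in\dZ^2:y\cdot e=k\}$ is a copy of $\dZ$ with step $(-e_2,e_1)$. Let $w_k$ be the number of its sites in $W$, and let $f_k$ be the $\ell^2$ norm of $f$ on it. The first Dirichlet eigenvalue of a set of $w$ integers is at least $4\sin^2(\pi/(2w+2))\geq\pi^2/(w+2)^2$. For $M\geq2$, put
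$$
b_k=\frac{(1-\eps)\pi}{|e|^2(w_k+M)}\leq\frac{\pi}{M}.
$$
Applying \eqref{SHIFT} with $v=(-e_2,e_1)$, we get $\sum_kb_k^2f_k^2\leq(1-\eps)^2\cE(f)/|e|^2$. Applying it with $v\cdot e=j$, we get $\sum_k(f_{k+j}-f_k)^2\leq C\cE(f)$ for $|j|\leq|e|$, where $C$ depends only on $e$. Hence, if $M$ is large,
\begin{equation}\label{HARDY}
\sum_kb_k^2f_{k+j}^2\leq(1-\eps/2)^2\frac{\cE(f)}{|e|^2}
\qquad\text{for } |j|\leq|e|.
\end{equation}

Define $\chi(y)=\chi_{y\cdot e}$ by $\chi_0=0$ and $\chi_{k+1}-\chi_k=b_k$. Let $g=G_W(0,\cdot)$ and $f=\exp(\chi)g$. Testing the equation satisfied by $g$ against $\exp(2\chi)g$ yields
$$
\cE(f)-\sum_{\text{edges }\{y,y'\}}f(y)f(y')\bigl(2\cosh(\chi(y)-\chi(y'))-2\bigr)=4g(0).
$$
An edge in the $i$th direction joins a line $k$ to the line $k+e_i$. For $M$ large, its factor $2\cosh(\cdot)-2$ is at most $(1+\eps/2)e_i\sum_{0\leq j<e_i}b_{k+j}^2$. By the Cauchy--Schwarz inequality and \eqref{HARDY}, the sum over the edges is at most
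$$
(1+\eps/2)\sum_{i=1}^2e_i\sum_{0\leq j<e_i}\sum_kb_{k+j}^2f_kf_{k+e_i}\leq(1-\eps/2)\cE(f).
$$
Therefore $\cE(f)\leq8g(0)/\eps\leq32|W|/\eps$. Following a straight path from $x$ to the complement of $W$, we also have $f(x)^2\leq|W|\cE(f)$. It follows that
$$
p_W(0,x)\leq g(x)\leq\sqrt{32/\eps}\,|W|\exp(-\chi_J).
$$
It remains to note that $\sum_{0\leq k<J}(w_k+M)^{-1}\geq J^2/(|W|+MJ)$.
\end{proof}

Put $m_n=\lfloor r^2/(\log r)^4\rfloor$ and $B^+=B((1+\eps_n)r)$, where $\eps_n\in[0,1]$ will be chosen below. A set $S\subset B(n)\setminus B^+$ is \emph{admissible} if $|S|\leq m_n$ and each of its sites is connected to $B^+$ through $S$. The number of admissible sets is at most $\exp(Cm_n\log n)=\exp(o(v_n))$.

For such a set, let $u(x)$ be the probability that the walk from $x$ is in $B^+$ at the first time it is outside $S$. Define
$$
\phi(x)=-\log u(x),
\qquad
\Phi(S)=\sum_{x\in S}\phi(x).
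$$
The third lemma treats holes and tentacles with one supermartingale. The use of the Green function of a ball to detect holes comes from \cite{LBG}, and martingales built on harmonic functions are central in \cite{JLS1}.

\begin{lem}\label{L-SUPER}
Fix $k\geq0$, $\delta>0$ and $M>0$. Let $Z\subset B((1-\delta)r)$ consist of $k$ sites at mutual distances at least $2\delta r$, and put $\theta_Z=\sum_{z\in Z}\min(\theta(|z|/r),M)$. Uniformly in $Z$ and in the admissible set $S$,
\begin{align}
\dP(A_n\cap Z=\emptyset)&\leq\exp\bigl(-\theta_Zv_n+o(v_n)\bigr),\label{HOLE}\\
\dP(A_n\cap Z=\emptyset,\ A_n\setminus B^+=S)&\leq\exp\bigl(-\theta_Zv_n-\Phi(S)+o(v_n)\bigr).\label{JOINT}
\end{align}
\end{lem}

\begin{proof}
Fix $0<\eps<1$, write $G=G_{B(r)}$, and let
$$
\psi(x)=1-(1-\eps)\kappa_n\sum_{z\in Z}G(x,z).
$$
This function is superharmonic on $\dZ^d\setminus Z$. By \eqref{G1}, $\eps/2\leq\psi\leq1$ for large $n$.

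To prove \eqref{JOINT}, choose for each $x\in S$ the index of the explorer that settles there. There are at most $n^{|S|}$ choices. Let $Y_j=\mathbf 1_{\{X_j=x\}}$ if $j$ is the index chosen for $x$, and $Y_j=\psi(X_j)$ for the other indices. In both cases, replace $Y_j$ by zero unless $A_{j-1}\subset(B^+\cup S)\setminus Z$.

In the first case, by \eqref{GW} and the symmetry of the Green function, the conditional expectation of $Y_j$ given the past is at most
$$
p_{B^+\cup S}(0,x)\leq G_{B^+\cup S}(x,0)\leq Cn\,u(x).
$$
In the second case it is at most $\psi(0)$, by optional stopping. On the event in \eqref{JOINT}, with the chosen indices, $Y_1\cdots Y_n\geq\prod_{x\in\dZ^d}\psi(x)$ because the $X_j$ are distinct. Markov's inequality bounds the probability by
$$
(Cn^2)^{m_n}\,e^{-\Phi(S)}\,\psi(0)^{n-m_n}\prod_{x}\psi(x)^{-1}.
$$
The first factor is $\exp(o(v_n))$. We have $-\log\psi\leq(1-\psi)+C(1-\psi)^2$, with $C$ depending on $\eps$. By \eqref{G2}, the logarithm of the last two factors is thus at most
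$$
-(1-\eps)\kappa_n\sum_{z\in Z}\Bigl((n-m_n)G(0,z)-r^2+|z|^2\Bigr)+o(v_n).
$$
By \eqref{G3}, together with the minimum principle for $G(0,\cdot)$ when $z$ is close to the origin, this is at most $-(1-\eps)\theta_Zv_n+o(v_n)$. Since $\eps$ is arbitrary, \eqref{JOINT} follows. For \eqref{HOLE}, take $Y_j=\psi(X_j)\mathbf 1_{\{A_{j-1}\cap Z=\emptyset\}}$ for all $j$.
\end{proof}

The last lemma shows that only admissible sets matter.

\begin{lem}\label{L-THIN}
The sequence $\eps_n$ can be chosen so that $\eps_n\to0$ and the event
$$
\cG_n=\bigl\{|B(r)\setminus A_n|\leq\eps_nn,\ |A_n\setminus B^+|\leq m_n\bigr\}
$$
satisfies $v_n^{-1}\log\dP(\cG_n^c)\to-\infty$.
\end{lem}

\begin{proof}
Call a sequence of events negligible if the logarithm of their probability, divided by $v_n$, tends to $-\infty$. By a diagonal argument, it is enough to treat a constant sequence $\eps_n=\eps$.

Fix $0<\eta<1$. If $|B(r)\setminus A_n|>\eta n/2$, then at least $\eta n/4$ vacant sites lie in $B(sr)$, for some $s<1$ depending only on $\eta$. For any $k$, some $k$ of them are at mutual distances at least $2\delta r$, where $\delta$ depends on $k$ and $\eta$. There are polynomially many choices for these sites, and $k$ is arbitrary. By \eqref{HOLE}, the event $|B(r)\setminus A_n|>\eta n/2$ is negligible. Since $|B(r)|\sim n$, so is the event $|A_n\setminus B(r)|>\eta n$.

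Let $N_j=2^{-j}\eta n$, and let $J$ be the first index with $N_J\leq m_n$. Then $J=O(\log\log r)$ if $d=2$, and $J=O(\log r)$ otherwise. Put
$$
h_j=\eps r\Bigl(c_02^{-j/2d}+\frac1{2J}\Bigr),
\qquad s_0=r,\qquad s_{j+1}=s_j+h_j,
$$
where $c_0=c_0(d)$ is so small that $s_J\leq(1+\eps)r$. Suppose that $|A_n\setminus B(r)|\leq\eta n$ and $|A_n\setminus B^+|>m_n$. Then, for some $j<J$,
$$
|A_n\setminus B(s_j)|\leq N_j
\qquad\text{and}\qquad
|A_n\setminus B(s_{j+1})|>N_j/2.
$$
So at least $k=\lceil N_j/2\rceil$ explorers leave $B(s_{j+1})$ while the cluster has at most $N_j$ sites outside $B(s_j)$. Put $E_j=(h_j^d/N_j)^{1/(d-1)}$. By Lemma \ref{L-SHELL}, this has probability at most
$$
\binom nk\bigl(2e^{-cE_j}\bigr)^k\leq\Bigl(\frac{4en}{N_j}e^{-cE_j}\Bigr)^k.
$$
We have $h_j^d/N_j\geq c\eps^d(n/N_j)^{1/2}$ and $n/N_j\geq1/\eta$. For $\eta$ small enough, the bound is therefore at most $\exp(-cN_jE_j/4)$. Finally,
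$$
N_jE_j\geq\bigl((\eps r/2J)^dm_n^{d-2}\bigr)^{1/(d-1)},
$$
and the ratio of the right-hand side to $v_n$ tends to infinity in every dimension $d\geq2$.
\end{proof}

\section*{Appendix B \\ Proofs of the main results}
\setcounter{section}{2}
\setcounter{equation}{0}
\setcounter{lem}{0}

\noindent{\bf Proof of Theorem \ref{T-L}.}
The function $V$ is even in $x$ and nonincreasing in $T$, and $V(x,T)\geq|x|$. By the strong Markov property,
\begin{equation}\label{SUB}
V(x+x',T+T')\leq V(x,T)+V(x',T').
\end{equation}
A shortest lattice path gives $V(x,\|x\|_1\log2d)\leq\|x\|_1+1$. If $x$ lies on an axis and $|x|=k$, the local limit theorem at time $k^2$ gives $V(x,d\log k+C)<\infty$. Any $x$ is the sum of at most $d|x|/k$ such vectors and of one vector with $\ell^1$ norm at most $dk$. Taking $k$ large, we find for each $R$ a constant $C_R$ such that
\begin{equation}\label{FINITE}
V(x,T)\leq C_RT\qquad\text{if } |x|\leq RT \text{ and } T\geq C_R.
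\end{equation}

Fix $(x,T)$ with $|x/T-\xi|<\eps<1$. Let $T'\to\infty$ and $x'/T'\to\xi$, and put $k=\lfloor(1-\eps)T'/T\rfloor$. We have $T'-kT\sim\eps T'$, and the remainder $(x'-kx,T'-kT)$ eventually satisfies the conditions of \eqref{FINITE} with $R=|\xi|+2$. Hence
$$
\limsup\frac{V(x',T')}{T'}\leq\frac{V(x,T)}{T}+\eps C_R.
$$
This proves that the limit exists. With $\xi=x/T$, it also proves that $V(x,T)\geq TL(x/T)$. Convexity follows from \eqref{SUB}, and the shortest path bound gives $L(0)=0$. Lemma \ref{L-SHELL} with $s=0$ and $h=|x|-1$ gives $L(\xi)\geq c|\xi|^d$.

Now let $d=2$. Apply Lemma \ref{L-PI} to a set realizing $V(x,T)$ and pass to the limit. For $\xi\cdot e>0$, we obtain
$$
L(\xi)\geq(1-\eps)\pi\frac{(\xi\cdot e)^2}{|e|^2}-M\,\xi\cdot e.
$$
Finitely many vectors $e/|e|$ are $\eps$-dense in the circle, so $L(\xi)\geq(\pi-o(1))|\xi|^2$. By \eqref{LB}, this gives the lower bound in \eqref{V2}.

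For the upper bound, let $M\geq1$ and $Q=(-1,M+1)\times(-1/2,1/2)$. Let $q(y)$ be the probability that Brownian motion from $y$ enters the open disc of center $(M,0)$ and radius $1/4$ before leaving $Q$. By Hopf's lemma in the part of $Q$ where $y_1>M-1$, we have $q(M,y_2)\geq c\cos(\pi y_2)$ with $c$ independent of $M$. Since $q$ is superharmonic,
$$
q(y)\geq c\cos(\pi y_2)\frac{\sinh(\pi(y_1+1))}{\sinh(\pi(M+1))}
\qquad\text{for } y_1\leq M.
$$
We can thus fix $M$ so that $q(y)\geq2e^{-(\pi+\eps)M}$ for $|y|\leq1/4$. By Donsker's theorem, the corresponding probability for the walk in any rotated and translated copy of $wQ$ is at least $e^{-(\pi+\eps)M}$ once $w$ is large.

Take $w=(\pi+2\eps)|x|/T$. Let $W$ consist of the sites in the rectangle of width $w$ whose axis is the segment $[0,x]$ extended by $w$ at both ends. Then $|W|\sim w|x|$. We iterate the previous estimate $\lfloor|x|/Mw\rfloor$ times. The walk then comes within $w/4$ of $x$ with probability at least $c$, and from there it hits $x$ inside $W$ with probability at least $c/\log w$. Eventually,
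$$
p_W(0,x)\geq\frac{c}{\log w}\exp\Bigl(-\frac{\pi+\eps}{\pi+2\eps}T\Bigr)\geq e^{-T}.
$$
This proves \eqref{V2}. Choosing $T$ very large for each $\xi$, it also gives $L(\xi)\leq(\pi+o(1))|\xi|^2$.
\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{T-LDP}.}
We take $\eps_n$ from Lemma \ref{L-THIN}. Throughout the proof,
$$
\beta=8\log n,\qquad T=(\log n)^2,\qquad \lambda_*=(\log n)^3,
\qquad
\lambda_n(t)=\begin{cases}r^t&\text{if } d=2,\\ rt&\text{if } d\geq3.\end{cases}
$$
By \eqref{LB}, there is $\rho_n=C(m_n\lambda_*^{d-1})^{1/d}=o(r)$ such that
\begin{equation}\label{NEAR}
|W|\leq m_n \ \text{ and }\ p_W(y,y')\geq e^{-2\lambda_*}
\quad\Longrightarrow\quad |y-y'|\leq\rho_n.
\end{equation}

\medskip
\noindent{\it Step 1. From lattice tentacles to branching curves.}
Let $M>0$, and let $S=S_n$ be admissible sets with $\Phi(S)\leq Mv_n$, along some sequence of integers $n$. We prove two claims.
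\begin{enumerate}
\item[(i)] For large $n$, $S\subset B(Rr)$, where $R$ depends only on $M$ and $d$.
\item[(ii)] If $\dB\cup r^{-1}S$ converges to $K$, then $\Lambda(K)\leq M$.
\end{enumerate}

Since $u$ is harmonic on $S$, $\phi$ decreases by at most $\log2d$ at each step of a path from $x\in S$ to $B^+$ through $S$. Hence $\Phi(S)\geq c\phi(x)^2$. For large $n$, it follows that $\phi\leq\lambda_n(t_*)$ on $S$, where $t_*=1$ if $d=2$ and $t_*=C\sqrt M$ otherwise.

We first select a good path from a given $x\in S$ to $B^+$. Call a \emph{window} any nonempty set of the form
$$
\{y\in S:|y-z|\leq\rho,\ a\leq\phi(y)\leq b\},\qquad z\in S.
$$
There are at most $|S|^4$ windows, and $S$ is one of them. Consider the walk from $x$ conditioned to exit $S$ into $B^+$, that is, its Doob transform by $u$. Its expected number of visits to any $z\in S$ is at most $G_S(z,z)\leq2d|S|$. From $z$, it visits $z'$ before leaving a window $W$ with probability $e^{\phi(z)-\phi(z')}p_W(z,z')$.

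Call $(z,z',W)$ bad if this probability is less than $n^{-8}$. The conditioned walk goes from $z$ to $z'$ inside $W$, for some bad triple, with probability at most $2d|S|^7n^{-8}<1$. So there is a path $x=z_0,\ldots,z_N$ in $S$, with $z_N$ adjacent to $B^+$, such that
\begin{equation}\label{PATH}
p_W(z_i,z_j)\geq\exp\bigl(\phi(z_j)-\phi(z_i)-\beta\bigr)
\end{equation}
whenever $i\leq j$ and the window $W$ contains $z_i,\ldots,z_j$. In particular, $\phi(z_j)\leq\phi(z_i)+\beta$.

We now parametrize this path by $\phi$. For $\lambda\geq\lambda_*$, let $\Gamma(\lambda)$ be its first site at which $\phi\leq\lambda$. If $\lambda\geq\phi(x)$, then $\Gamma(\lambda)=x$. Otherwise, $\lambda-\beta\leq\phi\leq\lambda+T+\beta$ on the part of the path from $\Gamma(\lambda+T)$ to $\Gamma(\lambda)$. By \eqref{PATH} with $W=S$ and by \eqref{NEAR}, this part lies in
$$
W_\lambda=\bigl\{y\in S:|y-\Gamma(\lambda+T)|\leq\rho_n,\ \lambda-\beta\leq\phi(y)\leq\lambda+T+\beta\bigr\}.
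$$
Put $T'=T+2\beta$. Using \eqref{PATH} with $W=W_\lambda$, and then \eqref{LB}, we get for all $\lambda\geq\lambda_*$
$$
T'L\Bigl(\frac{\Gamma(\lambda+T)-\Gamma(\lambda)}{T'}\Bigr)\leq|W_\lambda|.
$$
Define $\overline\Gamma(\lambda)=\frac1{T'}\int_\lambda^{\lambda+T}\Gamma$ for $\lambda\geq\lambda_*$, and $\overline\Gamma(\lambda)=\overline\Gamma(\lambda_*)$ for $\lambda<\lambda_*$. The last inequality reads $L(\overline\Gamma{}'(\lambda))\leq|W_\lambda|/T'$. A site $y$ can belong to $W_\lambda$ only for $\lambda$ in an interval of length $T'$, and then $\lambda=(1+o(1))\phi(y)$. Consequently, for every interval $J\subset[\lambda_*,\infty)$,
\begin{equation}\label{ACTION}
\int_J\lambda L\bigl(\overline\Gamma{}'(\lambda)\bigr)\,d\lambda\leq(1+o(1))\sum_{y\in\bigcup_{\lambda\in J}W_\lambda}\phi(y).
\end{equation}

Let $\gamma_n(t)=\overline\Gamma(\lambda_n(t))/r$ for $0\leq t\leq t_*$. After the change of variable $\lambda=\lambda_n(t)$, the left-hand side of \eqref{ACTION} is $v_n\int\ell_n(t,\dot\gamma_n)\,dt$. Here $\ell_n=\ell$ if $d\geq3$, while for $d=2$,
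$$
\ell_n(t,\xi)=\eta^2L(\xi/\eta),\qquad \eta=r^{t-1}\log r.
$$
In the planar case, Theorem \ref{T-L} gives, for every $\eps>0$,
\begin{equation}\label{LN}
\ell_n(t,\xi)\geq c|\xi|^2,
\qquad
\ell_n(t,\xi)\geq(\pi-\eps)|\xi|^2-C_\eps\eta^2,
\end{equation}
and $\eta\to0$ uniformly on $[0,b]$ for $b<1$.

In all dimensions, $\gamma_n$ therefore has action at most $CM$. By \eqref{PATH} and \eqref{NEAR}, the sites $\Gamma(\lambda)$ with $\lambda\leq\lambda_*+T$ are within $\rho_n$ of $z_N$. Hence $|\gamma_n(0)|\leq1+o(1)$. Since $\gamma_n(t_*)=Tx/(T'r)$, claim (i) follows from \eqref{HOLDER}.

To prove (ii), consider the measures on time and space
$$
\nu_n=\frac1{v_n}\sum_{y\in S,\ \phi(y)\geq1}\phi(y)\,\delta_{(\lambda_n^{-1}(\phi(y)),\,y/r)}.
$$
They are supported in a fixed compact set. Along a subsequence, they converge weakly to a measure $\nu$ of mass at most $M$.

Let $z\in K\setminus\dB$ and choose $x=x_n\in S$ with $x_n/r\to z$. By \eqref{HOLDER}, along a further subsequence, $\gamma_n$ converges uniformly to an absolutely continuous curve $\gamma$. The convergence also holds weakly in $W^{1,d}(a,b)$ for $0<a<b<t_*$. The curve $\gamma$ takes its values in $K$, starts in $\dB$ and ends at $z$.

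Apply \eqref{ACTION} to $J=[\lambda_n(a),\lambda_n(b)]$. The atoms of $\nu_n$ counted on the right-hand side lie within $o(1)$ of the graph of $\gamma$ over $[a,b]$. We use the portmanteau theorem on that side. On the other side, we use the weak lower semicontinuity of convex integrals, together with \eqref{LN} if $d=2$. This bounds the action of $\gamma$ on $[a,b]$ by the $\nu$-measure of its graph over $[a,b]$. By monotone convergence, for every $a\in[0,t_*]$,
\begin{equation}\label{GRAPH}
\int_a^{t_*}\ell(t,\dot\gamma)\,dt\leq\nu\bigl(\{(t,\gamma(t)):a<t\leq t_*\}\bigr).
\end{equation}

Finally, take a dense sequence in $K\setminus\dB$ and the corresponding curves $\gamma^1,\gamma^2,\ldots$ They all satisfy \eqref{GRAPH} with the same $\nu$. Define $a_i$ recursively as the last time at which the graph of $\gamma^i$ meets the graph of one of the restrictions $\gamma^j|_{[a_j,t_*]}$ with $j<i$. If there is no such time, put $a_i=0$. The restrictions $\gamma^i|_{[a_i,t_*]}$ form a branching curve with trace $K$. Their graphs over $(a_i,t_*]$ are disjoint, so the total action is at most $M$ by \eqref{GRAPH}. This proves (ii).

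\medskip
\noindent{\it Step 2. The upper bound.}
On $\cG_n$, the set $S=A_n\setminus B^+$ is admissible, and $K_n$ is within $o(1)$ of $\dB\cup r^{-1}S$. By claim (i) and \eqref{JOINT} with $Z=\emptyset$, for every $M$ there is $R$ such that
$$
\dP(K_n\not\subset R\dB)\leq\dP(\cG_n^c)+\exp\bigl(-Mv_n+o(v_n)\bigr).
$$
The compact subsets of $R\dB$ form a compact subset of $\cK$. Hence $(K_n,H_n)$ is exponentially tight.

Fix $(K,H)$, and let $P_n(\delta)$ be the probability that $K_n$ and $H_n$ are at distance less than $\delta$ from $K$ and $H$ respectively. We claim that
\begin{equation}\label{LOCALUP}
\lim_{\delta\to0}\limsup_{n\to\infty}\frac1{v_n}\log P_n(\delta)\leq-\Lambda(K)-\Theta(H).
\end{equation}
We may assume that $\partial\dB\subset H\subset\dB$, since otherwise $P_n(\delta)=0$ for small $\delta$. Take a real number $M<\Lambda(K)$ and distinct points $y_1,\ldots,y_k$ of $H\setminus\partial\dB$.

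By claim (ii), if $\delta$ is small and $n$ is large, every admissible $S$ such that $\dB\cup r^{-1}S$ is within $2\delta$ of $K$ satisfies $\Phi(S)\geq Mv_n$. Moreover, on the event defining $P_n(\delta)$, there is a vacant site within $\delta r$ of each $ry_i$. Sum \eqref{JOINT} over the $\exp(o(v_n))$ choices of $S$ and of these sites, and use Lemma \ref{L-THIN}. The left-hand side of \eqref{LOCALUP} is then at most $-M-\sum_i\theta(|y_i|)$, which proves the claim.

The upper bound for compact sets follows by covering. Exponential tightness extends it to closed sets.

\medskip
\noindent{\it Step 3. Creating the holes.}
Let $Z^*$ be a finite subset of the open unit ball with $0\notin Z^*$, and put $\theta^*=\sum_{z\in Z^*}\theta(|z|)$. Let $Z$ be obtained by rounding the points of $rZ^*$ to lattice sites. We first show that
\begin{equation}\label{HOLELOW}
\dP(A_n\cap Z=\emptyset)\geq\exp\bigl(-\theta^*v_n+o(v_n)\bigr).
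\end{equation}

Build a second cluster from the same walks, discarding every explorer that would settle in $Z$. By induction, after $k$ walks it is contained in $A_k$. Let $A_j^*$ be this cluster when it has $j$ sites, and let $q_j$ be the probability that a new walk exits $A_j^*$ at a site of $Z$. Given $(A_j^*)$, the numbers of explorers discarded between successive additions are independent and geometric. Also, $A_n\cap Z=\emptyset$ exactly when none of the first $n$ explorers is discarded. Thus
$$
\dP(A_n\cap Z=\emptyset)=\mathbb E\Bigl[\prod_{0\leq j<n}(1-q_j)\Bigr].
$$

Fix a small $\eps>0$. By the shape theorem, with probability tending to one, $A_k\subset B(r_k+\eps r)$ for all $k\leq2n$. By \eqref{G1}, a walk visits $Z$ before leaving $B(2r)$ with probability $o(1)$. Hence, with probability tending to one, fewer than $\eps^dn$ of the first $2n$ walks do so. On these two events, $A_j^*\subset B(r_j+2\eps r)$ for all $j<n$. We then apply \eqref{GW}, \eqref{G1} and \eqref{G3} in the ball $B(r_j+3\eps r)$ to the sites of $Z$ adjacent to $A_j^*$. This gives
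$$
q_j\leq\frac{2\kappa v_n}{n}\Bigl(\sum_{z\in Z^*}\int_{|z|}^{\infty}t^{1-d}\,\mathbf 1_{\{t\leq r_j/r+3\eps\}}\,dt+o(1)\Bigr).
$$
These bounds tend to zero uniformly in $j$. Recall that $r_j/r=(j/n)^{1/d}$. As $n\to\infty$ and then $\eps\to0$, their sum divided by $v_n$ tends to
$$
2\kappa\sum_{z\in Z^*}\int_{|z|}^1t^{1-d}(1-t^d)\,dt=\theta^*.
$$
This proves \eqref{HOLELOW}.

Next, fix $\sigma>0$ and put $n'=n-m_n$. Let $U$ be the set of sites of $B((1-\sigma)r)$ at distance more than $\sigma r$ from $Z$, and let
$$
\Omega_n=\bigl\{U\subset A_{n'}\subset B((1+\sigma)r)\setminus Z\bigr\}.
$$
Suppose that $A_{n'}\cap Z=\emptyset$ but $\Omega_n$ fails. For any $\delta>0$ and large $n$, the pair $(K_{n'},H_{n'})$ then belongs to the closed set of pairs $(K,H)$ with the following two properties.
\begin{itemize}
\item $H$ has a point within $\delta$ of each point of $Z^*$.
\item Either $K$ has a point of norm at least $1+\sigma/2$, or $H$ has a point of norm at most $1-\sigma/2$ at distance at least $\sigma/2$ from $Z^*$.
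\end{itemize}
By \eqref{HOLDER} and the definition of $\Theta$, the infimum of $\mathcal I$ over this set is strictly larger than $\theta^*$ when $\delta$ is small. Step 2 and \eqref{HOLELOW} therefore yield
\begin{equation}\label{OMEGA}
\dP(\Omega_n)\geq\exp\bigl(-\theta^*v_n+o(v_n)\bigr).
\end{equation}

\medskip
\noindent{\it Step 4. Designing the tentacles.}
Fix $(K,H)$ with $\mathcal I(K,H)<\infty$, and a small $\eps>0$. The set $Z^*=H\cap(1-\eps)\dB$ is finite, it does not contain $0$, and $\theta^*\leq\Theta(H)$. Take a branching curve with trace $K$ and action less than $\Lambda(K)+\eps$. We modify it in four stages, each of which moves the trace as little as we wish.
\begin{enumerate}
\item[(a)] Keep finitely many initial curves, and multiply them by a factor slightly less than one. By convexity, the action does not increase. For small $\delta>0$, all roots and all positions at times up to $\delta$ now lie in the open unit ball.
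\item[(b)] Erase everything before time $\delta$. If $d=2$, also erase everything after time $1-\delta$.
\item[(c)] Interpolate affinely on a subdivision of small mesh $h$ containing all the $a_i$ and $b_i$. By Jensen's inequality, the action is multiplied by at most $1+h/\delta$.
\item[(d)] Translate slightly, so that the curves avoid $Z^*$.
\end{enumerate}
We obtain a finite polygonal branching curve with action $\cA<\Lambda(K)+\eps$, whose trace is within $\eps$ of $K$. Choose $\sigma\leq\eps$ so small that the open ball of radius $1-\sigma$, with the closed balls of radius $\sigma$ around $Z^*$ removed, is connected and contains the origin and the roots. Define $Z$ and $U$ as in Step 3.

Let $t_j=\lambda_n^{-1}(jT)$. Move each of the finitely many subdivision times to a nearest $t_j$, without moving the vertices. This multiplies the velocities by $1+o(1)$. All indices $j$ in use satisfy $jT\geq r^{\delta/2}$, and also $jT\leq r^{1-\delta/2}$ if $d=2$.

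Consider an interval $[t_j,t_{j+1}]$ on which a curve $\gamma$ has velocity $\xi\neq0$. Round $r\gamma(t_j)$ and $r\gamma(t_{j+1})$ to sites $x$ and $x'$. Choose a set $W$ of size $V(x'-x,T)$ with $p_W(x,x')\geq e^{-T}$. We call $W$ a channel of index $j$.

If $d\geq3$, then $(x'-x)/T=\xi+o(1)$ and $|W|\sim TL(\xi)$. If $d=2$, then $t_{j+1}-t_j\sim1/(j\log r)$, and \eqref{V2} applies with $|x'-x|\sim r|\xi|/(j\log r)$. In both cases, uniformly over the channels,
$$
jT\,|W|=(1+o(1))\,v_n\,\ell(t_j,\xi)\,(t_{j+1}-t_j).
$$
Summing, we find
\begin{equation}\label{SUMW}
\sum_{\text{channels}}jT\,|W|\leq(\cA+o(1))v_n,
\qquad
\sum_{\text{channels}}|W|\leq Cv_nr^{-\delta/2}\leq m_n.
\end{equation}

We prune each channel so that all its sites are accessible. Let $N$ be its initial size. As long as the current set $W$ contains a site $y$ with $p_W(x,y)<e^{-T}/2N$, delete that site. Each deletion lowers $p_W(x,x')$ by less than $e^{-T}/2N$. At the end,
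$$
p_W(x,x')\geq e^{-T}/2
\qquad\text{and}\qquad
p_W(x,y)\geq e^{-2T}\quad\text{for all } y\in W.
$$
Let $D$ be the union of the pruned channels. By \eqref{NEAR}, $\dB\cup r^{-1}D$ converges to the trace of the polygonal curve, and $D\cap Z=\emptyset$ for large $n$.

Write $p(y)=p_{U\cup D}(0,y)$. By Donsker's theorem and the Green function estimates, the walk reaches any given rounded root inside $U$ with probability at least $n^{-2}$. To reach a site $y$ in a channel of index $j$, it can then cross at most $j$ earlier channels along the ancestral line. Hence
$$
-\log p(y)\leq2\log n+j(T+\log2)+2T=(1+o(1))jT.
$$
Together with \eqref{SUMW}, this gives
\begin{equation}\label{PRODP}
\prod_{y\in D}p(y)\geq\exp\bigl(-(\cA+o(1))v_n\bigr).
\end{equation}

\medskip
\noindent{\it Step 5. Filling the tentacles.}
Condition on $A_{n'}$, and assume that $\Omega_n$ holds. There remain $m_n\geq|D|$ explorers. As long as $D$ has a vacant site, let $y$ be a vacant site of $D$ for which $p(y)$ is largest. With probability $p(y)$, the next walk visits $y$ before leaving $U\cup D$. Since $U$ is occupied, the explorer then settles somewhere in $D$.

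At the $k$th such step, $p(y)$ is at least the $k$th largest value of $p$ on $D\setminus A_{n'}$. Hence the next $|D\setminus A_{n'}|$ explorers fill $D$ with probability at least $\prod_{y\in D}p(y)$.

Each remaining explorer settles in $B((1+2\sigma)r)\setminus Z$ with conditional probability at least $1/2$. Indeed, the cluster has at most $m_n$ sites outside $B((1+\sigma)r)$, so Lemma \ref{L-SHELL} shows that the explorer leaves $B((1+2\sigma)r)$ with probability $o(1)$. It visits $Z$ before leaving that ball with probability $o(1)$ as well.

Since $m_n=o(v_n)$, we deduce from \eqref{OMEGA} and \eqref{PRODP} that the event
$$
U\cup D\subset A_n\subset\bigl(B((1+2\sigma)r)\cup D\bigr)\setminus Z
$$
has probability at least $\exp(-(\mathcal I(K,H)+\eps+o(1))v_n)$. On this event, $K_n$ and $H_n$ are within $C\eps$ of $K$ and $H$. As $\eps$ is arbitrary, for every $\delta>0$,
$$
\liminf_{n\to\infty}\frac1{v_n}\log P_n(\delta)\geq-\mathcal I(K,H).
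$$
This is the lower bound for open sets. It also shows that \eqref{LOCALUP} is an equality, so that $\mathcal I$ is lower semicontinuous. The lower bound and exponential tightness then imply that its level sets are compact \cite[Lemma 1.2.18]{DZ}.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{Ag} S. Agmon, \emph{Lectures on exponential decay of solutions of second-order elliptic equations}, Princeton University Press, 1982.

\bibitem{AG1} A. Asselah and A. Gaudilli\`ere, Sublogarithmic fluctuations for internal DLA, \emph{Ann. Probab.} 41 (2013), 1160--1179.

\bibitem{AG2} A. Asselah and A. Gaudilli\`ere, Lower bounds on fluctuations for internal DLA, \emph{Probab. Theory Related Fields} 158 (2014), 39--53.

\bibitem{BBR} B. Bercu, M. Bonnefont and A. Richou, Sharp large deviations and concentration inequalities for the number of descents in a random permutation, arXiv:2210.10382.

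\bibitem{BT} B. Bercu and T. Touati, New insights on concentration inequalities for self-normalized martingales, arXiv:1810.10590.

\bibitem{BCM} M. Bernot, V. Caselles and J.-M. Morel, \emph{Optimal transportation networks}, Lecture Notes in Mathematics 1955, Springer, 2009.

\bibitem{BMS} W. Bryc, D. Minda and S. Sethuraman, Large deviations for the leaves in some random trees, \emph{Adv. in Appl. Probab.} 41 (2009), 845--873.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large deviations techniques and applications}, second edition, Springer, 1998.

\bibitem{DF} P. Diaconis and W. Fulton, A growth model, a game, an algebra, Lagrange inversion, and characteristic classes, \emph{Rend. Sem. Mat. Univ. Politec. Torino} 49 (1991), 95--119.

\bibitem{GM} J. B. Garnett and D. E. Marshall, \emph{Harmonic measure}, Cambridge University Press, 2005.

\bibitem{Gil} E. N. Gilbert, Minimum cost communication networks, \emph{Bell System Tech. J.} 46 (1967), 2209--2227.

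\bibitem{JLS1} D. Jerison, L. Levine and S. Sheffield, Logarithmic fluctuations for internal DLA, \emph{J. Amer. Math. Soc.} 25 (2012), 271--301.

\bibitem{JLS2} D. Jerison, L. Levine and S. Sheffield, Internal DLA in higher dimensions, \emph{Electron. J. Probab.} 18 (2013), no. 98.

\bibitem{Law} G. F. Lawler, \emph{Intersections of random walks}, Birkh\"auser, 1991.

\bibitem{LBG} G. F. Lawler, M. Bramson and D. Griffeath, Internal diffusion limited aggregation, \emph{Ann. Probab.} 20 (1992), 2117--2140.

\bibitem{MD} P. Meakin and J. M. Deutch, The formation of surfaces by diffusion limited annihilation, \emph{J. Chem. Phys.} 85 (1986), 2320--2325.

\end{thebibliography}

\end{document}
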